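# Making Gradients Small in Gossip SGD with Periodic Global Averaging

Claude

*Autonomous unpublished manuscript*

## Abstract

Gossip-PGA combines neighbor averaging with an exact average every $H$ iterations. Chen et al. (2021) bounded its error after $T$ iterations on $n$ nodes by $O((nT)^{-1/2}+T^{-2/3}+T^{-1})$. Their error is the objective gap of a time-averaged iterate for convex problems, and the squared gradient norm for non-convex problems. We strengthen both theorems under the same assumptions, changing only the step-size schedule. For convex problems, the last iterate attains their objective bound with no logarithmic loss. Its squared gradient norm is $O(\log^2T/(nT)+T^{-4/3}+T^{-2})$, so every exponent is doubled. On vertex-transitive networks we prove a matching lower bound, including the squared logarithm, for all non-increasing schedules in the usual step-size range. For non-convex problems, a factor of the smoothness constant $L$ in each of the two leading terms is replaced by the weak convexity modulus $\rho\le L$.

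## 1 Introduction

Consider $n$ nodes that jointly solve

$$\min_{x\in\mathbb R^d}\ f(x)=\frac1n\sum_{i=1}^nf_i(x),\qquad f_i(x)=\mathbb E_{\xi_i\sim D_i}F_i(x;\xi_i),\tag{1}$$

where only node $i$ can sample gradients of $f_i$. Gossip SGD saves communication by averaging over neighbors, and Local SGD saves it by averaging rarely. Gossip-PGA (Chen et al., 2021) contains both methods. It gossips with a matrix $W$ and replaces every $H$-th gossip step by an exact average.

Let $\beta$ be the contraction factor of $W$, $\sigma^2$ the noise variance, and $b^2$ the data heterogeneity. Put $C_\beta=\sum_{h=0}^{H-1}\beta^h$ and $D_\beta=\min\{H,1/(1-\beta)\}$. Theorems 1 and 2 of Chen et al. give the rate

$$O\Big(\frac{\sigma}{\sqrt{nT}}+\frac{G_0^{2/3}}{T^{2/3}}+\frac{1+\beta D_\beta}{T}\Big),\qquad G_0^2=\beta^2C_\beta(\sigma^2+D_\beta b^2).\tag{2}$$

The summand $1/T$ records the restriction $\gamma<1/(4L)$ in their descent lemmas. Later analyses refined the coefficients in (2). Its exponents are known to be tight for the objective gap of constant-step Local SGD.

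Stationarity leaves much more room. For a convex $L$-smooth function,

$$\|\nabla f(x)\|^2/(2L)\ \le\ f(x)-f^\star\ \le\ \|\nabla f(x)\|\,\|x-x^\star\|.$$

The left inequality turns (2) into a bound on the *squared* gradient norm. The right one suggests that (2) might bound the gradient norm itself. We prove this stronger statement, up to a necessary logarithm in the first term.

**Challenges.** With a constant step-size, both noise and disagreement keep the iterates away from stationarity. Near-optimal centralized methods for small gradients modify the objective by recursive regularization. To leave the update of Gossip-PGA intact, we must pass a gradient bound through logarithmically many step-size stages without losing a constant factor in each. The consensus error must also be carried across stages, although in the convex case heterogeneity is bounded only at a minimizer.

### 1.1 Main Results

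With the step-decay schedule of Section 3, the final network average on convex problems satisfies

$$\mathbb E\|\nabla f(\bar x^{(T)})\|^2=O\Big(\underbrace{\frac{\sigma^2\ell^2}{nT}}_{\text{sampling}}+\underbrace{\frac{G^{4/3}}{T^{4/3}}+\frac{C_\beta^2}{T^2}}_{\text{network and initialization}}\Big).\tag{3}$$

Here $\ell\le\log_2(2T)$ counts the stages, and $G\le G_0$ is defined in (5).

**Doubled exponents.** Table 1 compares (3) with earlier guarantees. The sampling term keeps its linear speedup in $n$.

| Result | $\mathbb Ef-f^\star$ | $\mathbb E\Vert\nabla f\Vert^2$ |
|---|---|---|
| Chen et al. (2021), time average | $\frac{\sigma}{\sqrt{nT}}+\frac{G_0^{2/3}}{T^{2/3}}+\frac{1+\beta D_\beta}{T}$ | same order |
| Takezawa et al. (2026), $H=\infty$, time average | $\frac{\sigma}{\sqrt{nT}}+\frac{G^{2/3}}{T^{2/3}}+\frac{C_\beta}{T}$ | same order |
| **Theorem 1, last iterate** | $\frac{\sigma}{\sqrt{nT}}+\frac{G^{2/3}}{T^{2/3}}+\frac{C_\beta}{T}$ | $\frac{\sigma^2\ell^2}{nT}+\frac{G^{4/3}}{T^{4/3}}+\frac{C_\beta^2}{T^2}$ |

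*Table 1. Convex problems with unit smoothness and unit initial distance. The earlier gradient bounds follow from the objective bounds by smoothness.*

**A matching lower bound.** On symmetric vertex-transitive networks having $\beta$ as an eigenvalue, no non-increasing schedule below $1/(LC_\beta)$ improves (3) by more than a constant factor.

**A smaller leading term without convexity.** Let $\rho\le L$ bound the negative curvature of the $f_i$. The leading non-convex term drops from $\sigma\sqrt{L/(nT)}$ to $\sigma\sqrt{\rho/(nT)}$, and the $T^{-2/3}$ term gains a factor $(\rho/L)^{1/3}$. For $\rho=L$ we recover the known exponents and do not improve them.

### 1.2 Contributions

- We prove last-iterate bounds on both the objective gap and the gradient norm of convex Gossip-PGA (Theorem 1). Gossip SGD and Local SGD are special cases.
- We prove a non-convex bound that interpolates between (2) and an $\tilde O(1/T)$ rate as $\rho$ decreases (Theorem 2).
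- We show that the convex gradient bound is tight in all its parameters (Theorem 3).

## 2 Related Work

Lian et al. (2017) and Stich (2019) proved linear speedup for Gossip SGD and Local SGD. Koloskova et al. (2020) analyzed both in one framework. Chen et al. (2021) quantified the joint effect of $\beta$ and $H$. Their experiments use decaying step-sizes, while their theorems use a constant one. Takezawa et al. (2026) replaced the spectral gap in the noise coefficient of Gossip SGD by an average over all eigenvalues. Our quantity $V$ is their idea, truncated at the period $H$.

For Local SGD, Glasgow et al. (2022) and Patel et al. (2024) proved lower bounds on the objective gap. Our second hard instance builds on their ideas of noise-induced bias and of nearly flat directions. Patel et al. (2026) obtained better objective bounds under second-order heterogeneity, which we do not exploit. Luo et al. (2025) used weak convexity to reduce the $1/T$ term of non-convex Local SGD. Theorem 2 also reduces the two leading terms. Other work changes the update itself, through gradient tracking (Feng and Jiang, 2024) or acceleration (Kluger et al., 2026).

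In centralized convex optimization, Allen-Zhu (2018) and Foster et al. (2019) reach gradient norm $\epsilon$ with a sampling cost of $O(\sigma^2\epsilon^{-2}\log^3(1/\epsilon))$ by recursive regularization. Foster et al. also show that every algorithm needs one logarithm. Our stages imitate their geometric sequence of scales, but use no regularizer and cost two logarithms. Dependence on $\rho$ appears in Allen-Zhu (2018) and, for the Moreau envelope, in Davis and Drusvyatskiy (2019). Ge et al. (2019) studied step decay for least squares. Jain et al. (2019) designed schedules with log-free last-iterate objective bounds. We are not aware of an earlier bound of the form (3) for Gossip SGD, Local SGD or Gossip-PGA.

Lemma 2 below is a discrete, weakly convex version of the regularizing estimate for gradient flows (Ambrosio et al., 2008, Section 4.3). Related potential arguments for gradient descent appear in Taylor and Bach (2019).

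## 3 Gossip-PGA with Step Decay

**Algorithm 1 (Gossip-PGA).** All nodes start at $x^{(0)}$. For $k=0,1,\dots$, node $i$ samples a stochastic gradient $g_i^{(k)}$ at $x_i^{(k)}$ and sets

$$x_i^{(k+1)}=\begin{cases}\frac1n\sum_j\big(x_j^{(k)}-\gamma_kg_j^{(k)}\big)&\text{if $H$ divides $k+1$},\\[2pt] \sum_jw_{ij}\big(x_j^{(k)}-\gamma_kg_j^{(k)}\big)&\text{otherwise}.\end{cases}$$

Write $\bar x^{(k)}=\frac1n\sum_ix_i^{(k)}$. A *stage* is a block of consecutive iterations with a common step-size. Its *mass* is the sum of its step-sizes. Our schedule halves the mass from stage to stage until it is at most $1/L$.

**Definition 1 (Step decay).** Let $0<\Gamma\le T/(700L)$. Put $J=\max\{0,\lceil\log_2(L\Gamma)\rceil\}$ and $\ell=J+1$. The schedule $\mathcal S(T,\Gamma)$ has stages $j=0,\dots,J$ of lengths

$$T_j=\Big\lceil\frac T6\max\{2^{-j/3},1/\ell\}\Big\rceil\quad(j<J),\qquad T_J=T-\sum_{j<J}T_j.\tag{4}$$

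Stage $j$ has mass $t_j=2^{-j}\Gamma$ and step-size $\eta_j=t_j/T_j$.

### 3.1 Assumptions and analysis highlights

**Assumption 1 (Smoothness).** Every $\nabla f_i$ is $L$-Lipschitz.

**Assumption 2 (Gradient noise).** Given the history before iteration $k$, the vectors $s_i^{(k)}=g_i^{(k)}-\nabla f_i(x_i^{(k)})$ are independent across nodes, have mean zero, and have second moment at most $\sigma^2$.

**Assumption 3 (Weight matrix).** With $\Pi=\frac1n\mathbf 1\mathbf 1^\top$, we have $W\Pi=\Pi W=\Pi$ and $\|W-\Pi\|_2\le\beta\le1$.

We allow $\beta=1$ or $H=\infty$, but not both. Define

$$C=C_\beta,\quad\kappa=C-1,\quad\omega_h=\frac1n\|W^h-\Pi\|_F^2,\quad V=\sum_{h=1}^{H-1}\omega_h,\quad G^2=V\sigma^2+\kappa^2b^2.\tag{5}$$

Since $\omega_h\le\beta^{2h}$, $\kappa\le\beta C$ and $C\le D_\beta$, we have $G\le G_0$ and $C\le1+\beta D_\beta$. The symbols $\lesssim$ and $\gtrsim$ hide universal constants. An entry of a minimum is omitted when its denominator is zero.

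**Analysis highlights.** The proofs compare each stage with exact gradient descent on $f$.

- The network average stays close to the exact trajectory. Each iteration adds $O(\gamma^2\sigma^2/n+\gamma L\Xi)$ to the squared distance, where $\Xi$ is the consensus error.
- On a convex function, exact descent of mass $t$ turns a squared perturbation $E$ into an increase of at most $E/t^2$ in the squared gradient norm. The previous gradient bound is inherited with coefficient one.
- The factor $2^{-j/3}$ in (4) makes the network errors summable. The floor $1/\ell$ reserves enough samples for the late stages.

### 3.2 Convergence analysis: convex scenario

**Assumption 4 (Convexity).** Every $f_i$ is convex, and $f$ has a minimizer $x^\star$ with value $f^\star$.

Let $B>0$ and $b\ge0$ satisfy $\|x^{(0)}-x^\star\|\le B$ and $\frac1n\sum_i\|\nabla f_i(x^\star)\|^2\le b^2$.

**Theorem 1.** *Let Assumptions 1–4 hold and $T\ge20C$. Run Algorithm 1 with $\mathcal S(T,\Gamma)$, where*

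$$\Gamma=\min\Big\{\frac{T}{700LC},\ \frac{B\sqrt{nT}}{\sigma},\ \Big(\frac{B^2T^2}{LG^2}\Big)^{1/3}\Big\}.\tag{6}$$

*Then*

$$\mathbb Ef(\bar x^{(T)})-f^\star\lesssim\frac{\sigma B}{\sqrt{nT}}+\frac{(LB^4G^2)^{1/3}}{T^{2/3}}+\frac{LB^2C}{T},\tag{7}$$

$$\mathbb E\|\nabla f(\bar x^{(T)})\|^2\lesssim\frac{\sigma^2\ell^2}{nT}+\frac{(LBG^2)^{2/3}}{T^{4/3}}+\frac{L^2B^2C^2}{T^2}.\tag{8}$$

(See Appendix B for the proof.)

**Remark 1.** Apart from $\ell^2$, each term of (8) is the square of the corresponding term of (7), divided by $B^2$.

**Remark 2.** The condition $T\ge20C$ excludes only a trivial range. For smaller $T$, the initial point already satisfies (7) and (8), and also (10) below.

### 3.3 Convergence analysis: non-convex scenario

**Assumption 5 (Data heterogeneity).** For all $x$, $\frac1n\sum_i\|\nabla f_i(x)-\nabla f(x)\|^2\le\hat b^2$.

Let $\Delta>0$ bound $f(x^{(0)})-\inf f$, and put $\hat G^2=V\sigma^2+\kappa^2\hat b^2$. Choose $\rho\in[0,L]$ so that every $f_i+\frac\rho2\|\cdot\|^2$ is convex. This is no additional assumption, because $\rho=L$ always works. Set $\hat\ell=\log_2(2\min\{L/\rho,T\})$ and

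$$\gamma=\min\Big\{\frac1{120LC},\ \Big(\frac{n\Delta}{\rho\sigma^2T}\Big)^{1/2},\ \Big(\frac{\Delta}{\rho L\hat G^2T}\Big)^{1/3},\ \Big(\frac{\Delta}{L\hat G^2}\Big)^{1/2}\Big\}.\tag{9}$$

The schedule is a plateau of random length followed by step decay. Let

$$T'=\lfloor T/2\rfloor,\qquad m=\min\{T',\lfloor1/(4\rho\gamma)\rfloor\},\qquad N=\lfloor T'/m\rfloor.$$

Draw $\nu$ uniformly from $\{1,\dots,N\}$, independently of the data. Run $\nu m$ iterations with step-size $\gamma$, then continue with $\mathcal S(T',m\gamma/6)$. This takes at most $T$ iterations. Let $\bar x^{\rm out}$ be the final network average.

**Theorem 2.** *Under Assumptions 1–3 and 5, for $T\ge20C$,*

$$\mathbb E\|\nabla f(\bar x^{\rm out})\|^2\lesssim\sqrt{\frac{\rho\Delta\sigma^2}{nT}}+\frac{(\rho L\Delta^2\hat G^2)^{1/3}}{T^{2/3}}+\frac{LC\Delta+\hat G\sqrt{L\Delta}}{T}+\frac{\sigma^2\hat\ell^2}{nT}.\tag{10}$$

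*If $T\ge100C\hat\ell$, the result also holds when the pair $(LC,\hat G^2)$ is replaced in (9) and (10) by $\big(L+\rho C,\ \beta^2C(\sigma^2+C\hat b^2)\big)$.*

(See Appendix C for the proof.)

### 3.4 Comparison with constant-step Gossip-PGA

**Convex problems.** Take $L=B=1$ and the target $\mathbb E\|\nabla f\|^2\le\epsilon^2$ with $\epsilon\le1/2$. Compared with (2), Theorem 1 reduces the sufficient number of iterations from

$$O\Big(\frac{\sigma^2}{n\epsilon^4}+\frac{G_0}{\epsilon^3}+\frac{1+\beta D_\beta}{\epsilon^2}\Big)\qquad\text{to}\qquad O\Big(\frac{\sigma^2\log^2(1/\epsilon)}{n\epsilon^2}+\frac{G}{\epsilon^{3/2}}+\frac{C}{\epsilon}\Big).$$

The cost of an iteration is unchanged, so the numbers of gossip steps and global averages fall in the same proportion.

**Non-convex problems.** With constants restored and $\hat b$ in place of $b$, the bound of Chen et al. is of order

$$\sqrt{\frac{L\Delta\sigma^2}{nT}}+\frac{(L^2\Delta^2G_0^2)^{1/3}}{T^{2/3}}+\frac{L\Delta(1+\beta D_\beta)}{T}.\tag{11}$$

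Since $\|\nabla f(x^{(0)})\|^2\le2L\Delta$, this is informative only when $\sigma^2/(nT)$ and $G_0^2/T^2$ are at most $L\Delta$. In that range, (10) with $\rho=L$ is at most a constant times (11). A smaller $\rho$ reduces both leading terms, and $\rho=0$ removes them.

## 4 A Matching Lower Bound

Call $W$ *transitive* if it has three properties:

- it is symmetric and doubly stochastic;
- it is invariant under a transitive group of node permutations;
- $\beta=\|W-\Pi\|_2$ is an eigenvalue of $W$ on $\mathbf 1^\perp$.

Examples are lazy random walks on rings, tori and hypercubes, and $W=\beta I+(1-\beta)\Pi$. The last family includes Local SGD.

**Theorem 3.** *Let $W$ be transitive and $n,H\ge2$. Fix $L,B>0$, $\sigma,b\ge0$ and $T$ such that (6) gives $L\Gamma\ge1$. For every deterministic schedule*

$$1/(LC)\ge\gamma_0\ge\gamma_1\ge\dots\ge\gamma_{T-1}>0,$$

*there is a problem satisfying Assumptions 1–4 with these parameters on which*

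$$\mathbb E\|\nabla f(\bar x^{(T)})\|^2\gtrsim\frac{\sigma^2\ell^2}{nT}+\frac{(LBG^2)^{2/3}}{T^{4/3}}+\frac{L^2B^2C^2}{T^2},$$

*where $\ell$ is the same as in Theorem 1.*

(See Appendix D for the proof.)

**Remark 3.** The schedule of Theorem 1 belongs to this class, so it is optimal in the class up to a constant. If $L\Gamma<1$, then (8) is no better than the initial bound $L^2B^2$. The hard problem depends on the schedule, and its dimension grows with $T$. The theorem concerns Algorithm 1 and does not restrict methods with other updates.

**Remark 4.** Decay is necessary. With any constant step-size $\gamma\le1/L$, the worst-case last-iterate error is at least of order $\min\{L^2B^2,(LB\sigma^2/(nT))^{2/3}\}$. Appendix D.2 proves this.

## 5 Conclusion

Step decay gives Gossip-PGA a last-iterate objective guarantee and doubles the exponents of its stationarity bound on convex problems. The gradient bound is tight for non-increasing schedules in the usual range. On non-convex problems, the same argument makes the two leading terms vanish with the negative curvature. We have not determined whether (10) is tight for intermediate $\rho$.

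## Appendix A. Preliminaries

**Notation.** The matrices $\mathbf x^{(k)}$, $\mathbf s^{(k)}$ and $\nabla\mathbf f(\mathbf x^{(k)})$ have rows $x_i^{(k)}$, $s_i^{(k)}$ and $\nabla f_i(x_i^{(k)})$. For a single point $y$, the matrix $\nabla\mathbf f(y)$ has rows $\nabla f_i(y)$. A bar denotes the average of the rows, and $\|\cdot\|_n^2=\frac1n\|\cdot\|_F^2$. Put

$$\Xi_k=\mathbb E\|(I-\Pi)\mathbf x^{(k)}\|_n^2,\qquad q_k=\mathbb E\|(I-\Pi)\nabla\mathbf f(\mathbf x^{(k)})\|_n^2.$$

All second moments below are finite by Assumptions 1 and 2. For $H=\infty$, read $k\bmod H$ as $k$.

**Gradient noise.** Noise terms from different iterations are orthogonal in expectation. Independence across nodes gives, for a fixed $n\times n$ matrix $A$,

$$\mathbb E\|\bar s^{(k)}\|^2\le\sigma^2/n,\qquad\mathbb E\|A\mathbf s^{(k)}\|_n^2\le\sigma^2\|A\|_F^2/n.\tag{12}$$

**Smoothness and convexity.** If $\varphi$ is convex and $M$-smooth, then (Nesterov, 2004, Theorem 2.1.5)

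$$\varphi(x)-\varphi(y)-\langle\nabla\varphi(y),x-y\rangle\ge\tfrac1{2M}\|\nabla\varphi(x)-\nabla\varphi(y)\|^2,\tag{13}$$

$$\langle\nabla\varphi(x)-\nabla\varphi(y),x-y\rangle\ge\tfrac1M\|\nabla\varphi(x)-\nabla\varphi(y)\|^2.\tag{14}$$

**Lemma 1 (Schedule).** *Let $\bar\eta=6\Gamma/T$. In $\mathcal S(T,\Gamma)$ the step-sizes are non-increasing, $\eta_j\le2^{-2j/3}\bar\eta$, $T_j\ge T/(6\ell)$, and $t_J\le1/L$. For $p\in\{1,2\}$,*

$$\sum_j\eta_j\le3\bar\eta,\qquad\sum_j\frac{\eta_j}{t_j}\le\frac{6\ell^2}T,\qquad\sum_j\eta_j^2t_j^{1-p}\le5\bar\eta^2\Gamma^{1-p}.\tag{15}$$

*If also $T\ge8C$ and $\Gamma\le T/(700LC)$, then every $T_j\ge8C$.*

*Proof.* Let $\tau_j=\frac T6\max\{2^{-j/3},1/\ell\}$. Since $\sum_{j\ge0}2^{-j/3}<4.85$, we have $\sum_{j\le J}\tau_j\le0.975T$. If $J\ge1$, then $J\le2^{J-1}<L\Gamma\le T/700$. Rounding therefore leaves $T_J\ge\tau_J$, so $T_j\ge\tau_j$ for all $j$. This gives the bounds on $T_j$ and $\eta_j$. The sums (15) follow from geometric series and $\eta_j/t_j=1/T_j$.

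For $j<J$, the integer $2T_{j+1}$ is at least $2\tau_{j+1}\ge\tau_j$. Hence $T_j\le2T_{j+1}$, that is, $\eta_{j+1}\le\eta_j$. The definition of $J$ gives $t_J\le1/L$, and $t_J>1/(2L)$ when $J\ge1$.

For the last claim, $J=0$ gives $T_0=T$. If $J\ge1$, then $T_j=t_j/\eta_j\ge1/(2L\bar\eta)\ge58C$. ∎

## Appendix B. Convergence analysis for the convex scenario

### B.1 Proof outline for Theorem 1

We state the three lemmas for general $\rho\in[0,L]$, so that Appendix C can reuse them. The first concerns exact gradient descent.

**Lemma 2 (Regularization).** *Let $y^{k+1}=y^k-\eta\nabla f(y^k)$ with $0<\eta\le1/L$. Let $m\ge1$, $t=m\eta$ and $\rho t\le1/4$. For every $v$,*

$$\|\nabla f(y^m)\|^2\le e^{6\rho t}\Big(\|\nabla f(v)\|^2+\frac{\|y^0-v\|^2}{t^2}\Big),\tag{16}$$

$$f(y^m)\le f(v)-\frac t5\|\nabla f(y^m)\|^2+\frac{\|y^0-v\|^2}{t}.\tag{17}$$

The second compares the algorithm with exact descent. For a stage $\mathcal I=\{k_0,\dots,k_1-1\}$ with step-size $\eta$, define

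$$E(\mathcal I)=4\sum_{k\in\mathcal I}\Big(\frac{\eta^2\sigma^2}n+\eta L\,\Xi_k\Big).$$

**Lemma 3 (Tracking).** *Suppose $\eta\le1/(2L)$ and $\rho\eta|\mathcal I|\le1/4$. Let $y^k$ be gradient descent on $f$ with step-size $\eta$, started from a square-integrable $y^{k_0}$ that is determined before the stage. If $y^{k_0}=\bar x^{(k_0)}$, then*

$$\mathbb E\|\bar x^{(k_1)}-y^{k_1}\|^2\le E(\mathcal I).\tag{18}$$

*If $\rho=0$, then for any such starting point,*

$$\sum_{k\in\mathcal I}\eta\,\mathbb E\|\nabla\mathbf f(\mathbf x^{(k)})-\nabla\mathbf f(y^k)\|_n^2\le2L\big(\mathbb E\|\bar x^{(k_0)}-y^{k_0}\|^2+E(\mathcal I)\big).\tag{19}$$

We call the point $y^{k_1}$ in (18) the *shadow* of the stage. The third lemma controls consensus errors under growing weights. Stage boundaries need not coincide with global averages.

**Lemma 4 (Weighted consensus).** *Suppose a run with deterministic step-sizes consists of stages of length at least $8C$. Let $u_k\ge0$ be constant on each stage and grow by a factor of at most $4$ from one stage to the next. Then*

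$$\sum_ku_k\Xi_k\le16\sum_ku_k\gamma_k^2\big(V\sigma^2+\kappa^2q_k\big).\tag{20}$$

### B.2 Proof of Lemma 2

Write $g_k=\nabla f(y^k)$ and $a=1+\eta\rho$. The function $f+\frac\rho2\|\cdot\|^2$ is convex and $(a/\eta)$-smooth. Its gradients at $y^k$ and $y^{k+1}$ differ by $ag_k-g_{k+1}$. Inequality (14) gives $\langle ag_k-g_{k+1},g_{k+1}\rangle\ge0$, and so $\|g_{k+1}\|\le a\|g_k\|$. Inequality (13) gives

$$f(y^k)-f(y^{k+1})-\eta\langle g_{k+1},g_k\rangle+\frac{\rho\eta^2}2\|g_k\|^2\ge\frac\eta{2a}\|ag_k-g_{k+1}\|^2,$$

which simplifies to

$$f(y^k)-f(y^{k+1})\ge\frac\eta2\|g_k\|^2+\frac\eta{2a}\|g_{k+1}\|^2.\tag{21}$$

Let $\vartheta=a^{-2m}\|g_m\|^2$. For $k<m$, both $\|g_k\|^2$ and $\|g_{k+1}\|^2/a$ are at least $\vartheta$. Summing (21) from $k$ to $m-1$ yields

$$f(y^k)-\frac\eta2\|g_k\|^2\ge f(y^m)+\Big(m-k-\frac12\Big)\eta\vartheta.$$

Put $\delta_k=\|y^k-v\|^2$. Weak convexity gives $\langle g_k,y^k-v\rangle\ge f(y^k)-f(v)-\frac\rho2\delta_k$. Expanding $\delta_{k+1}$, we obtain

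$$\delta_{k+1}\le a\delta_k-2\eta\big(f(y^m)-f(v)\big)-\big(2(m-k)-1\big)\eta^2\vartheta.$$

Multiply by $a^{m-1-k}\ge1$ and sum over $k<m$, using $\sum_{k<m}(2(m-k)-1)=m^2$. With $\tau=\eta\sum_{k<m}a^k$,

$$\delta_m+2\tau\big(f(y^m)-f(v)\big)+t^2\vartheta\le a^m\delta_0.\tag{22}$$

Here $a^m\le e^{\rho t}$, $t\le\tau\le e^{\rho t}t$ and $\rho\tau=a^m-1$. Drop $\delta_m$ and divide by $2\tau$. Since $e^{1/4}/2\le1$ and $e^{-3/4}/2\ge1/5$, this proves (17).

For (16), weak convexity at $v$ and completing the square give

$$\delta_m+2\tau\big(f(y^m)-f(v)\big)\ge(2-a^m)\delta_m+2\tau\langle\nabla f(v),y^m-v\rangle\ge-\frac{\tau^2\|\nabla f(v)\|^2}{2-a^m}.$$

Because $2-e^x\ge e^{-2x}$ on $[0,1/4]$, we have $0<\tau^2/(2-a^m)\le e^{4\rho t}t^2$. Substitute into (22) and use $\|g_m\|^2\le e^{2\rho t}\vartheta$. ∎

### B.3 Proof of Lemma 3

Let $a=1+\eta\rho$, $M=L+\rho$ and $e_k=\bar x^{(k)}-y^k$. Let $\mathbf d$ have rows

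$$d_i=\nabla f_i(x_i^{(k)})-\nabla f_i(y^k)+\rho(x_i^{(k)}-y^k).$$

Both kinds of communication preserve the average, so $e_{k+1}=ae_k-\eta\bar d-\eta\bar s^{(k)}$. By (14) and Young's inequality,

$$\langle d_i,e_k\rangle=\langle d_i,x_i^{(k)}-y^k\rangle-\langle d_i,x_i^{(k)}-\bar x^{(k)}\rangle\ge\frac{\|d_i\|^2}{2M}-\frac M2\|x_i^{(k)}-\bar x^{(k)}\|^2.$$

Using (12) and $\|\bar d\|\le\|\mathbf d\|_n$, we get

$$\mathbb E\|e_{k+1}\|^2\le a^2\mathbb E\|e_k\|^2-\eta\Big(\frac aM-\eta\Big)\mathbb E\|\mathbf d\|_n^2+a\eta M\Xi_k+\frac{\eta^2\sigma^2}n.$$

The second term on the right is non-positive. Unrolling with $a^{2|\mathcal I|}\le e^{1/2}<2$ and $M\le2L$ proves (18). If $\rho=0$, then $a=1$ and $a/M-\eta\ge1/(2L)$. Summing over the stage then proves (19). ∎

### B.4 Proof of Lemma 4

Unroll the recursion back to the latest global average, or to the start:

$$(I-\Pi)\mathbf x^{(k)}=-\sum_{h=1}^{k\bmod H}\gamma_{k-h}(W^h-\Pi)\big(\nabla\mathbf f(\mathbf x^{(k-h)})+\mathbf s^{(k-h)}\big).$$

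Bound the noise sum by orthogonality and (12). For the gradient sum, use $W^h-\Pi=(W-\Pi)^h(I-\Pi)$ and Cauchy–Schwarz with weights $\beta^h$. This gives

$$\Xi_k\le2\sum_{h=1}^{\min\{k,H-1\}}\gamma_{k-h}^2\big(\omega_h\sigma^2+\kappa\beta^hq_{k-h}\big).\tag{23}$$

Let $m_0=\lceil8C\rceil$. At most $\lceil h/m_0\rceil$ stage boundaries lie between $k$ and $k+h$. Hence $u_{k+h}\le4^{\lceil h/m_0\rceil}u_k$, where we set $u=0$ after the run. For any sequence $c_h\ge0$ with $c_{h+m_0}\le c_h/8$, it follows that

$$\sum_{h\ge1}c_hu_{k+h}\le u_k\sum_{i\ge0}4^{i+1}8^{-i}\sum_{h=1}^{m_0}c_h=8u_k\sum_{h=1}^{m_0}c_h.\tag{24}$$

Both $c_h=\beta^h1_{h<H}$ and $c_h=\omega_h1_{h<H}$ qualify. If $m_0\ge H$, then $c_{h+m_0}=0$. Otherwise $C\ge m_0\beta^{m_0}$, so $\beta^{m_0}\le1/8$, and also $\omega_{h+m_0}\le\beta^{2m_0}\omega_h$. Multiply (23) by $u_k$, exchange the sums, and apply (24). ∎

### B.5 Proof of Theorem 1

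Take $\rho=0$. Let $\mathcal I_j$ be stage $j$, $v_j$ its shadow, and $E_j=E(\mathcal I_j)$. Set $v_{-1}=x^\star$ and $E_{-1}=B^2$. By (18), the network average at the start of stage $j$ has mean squared distance at most $E_{j-1}$ from $v_{j-1}$. For $p\in\{1,2\}$ define

$$\mathcal E_p=\sum_{j=0}^J\frac{E_j}{t_j^p},\qquad\mathcal A_p=\sum_{j=0}^J\Big(\frac{\eta_j\sigma^2}n+\eta_j^2LG^2\Big)t_j^{1-p},\qquad\phi=\max_{-1\le j\le J}\mathbb Ef(v_j)-f^\star.$$

By (15) and (6),

$$\mathcal A_1\lesssim\frac{\Gamma\sigma^2}{nT}+\frac{\Gamma^2LG^2}{T^2}\lesssim\frac{B^2}\Gamma,\qquad\mathcal A_2\lesssim\frac{\sigma^2\ell^2}{nT}+\frac{\Gamma LG^2}{T^2}\le\frac{\sigma^2\ell^2}{nT}+\frac{B^2}{\Gamma^2}.\tag{25}$$

**Chaining the shadows.** Apply Lemma 2 in stage $j$ with $v=v_{j-1}$, take expectations, and sum over stages. Since $\nabla f(v_{-1})=0$ and $t_j=t_{j-1}/2$,

$$\phi\le\frac{B^2}\Gamma+2\mathcal E_1,\qquad\mathbb E\|\nabla f(v_J)\|^2\le\frac{B^2}{\Gamma^2}+4\mathcal E_2.\tag{26}$$

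**Bounding the local gradients.** During stage $j$, let $z^k$ be gradient descent with step-size $\eta_j$ started from $v_{j-1}$. By (21), $f(z^k)\le f(v_{j-1})$. Averaging (13) over the nodes gives

$$\mathbb E\|\nabla\mathbf f(z^k)-\nabla\mathbf f(x^\star)\|_n^2\le2L\big(\mathbb Ef(z^k)-f^\star\big)\le2L\phi.$$

Therefore $q_k\le3\mathbb E\|\nabla\mathbf f(\mathbf x^{(k)})-\nabla\mathbf f(z^k)\|_n^2+6L\phi+3b^2$. Inequality (19) now yields

$$Q_j:=\sum_{k\in\mathcal I_j}\eta_jq_k\le6L(E_{j-1}+E_j+t_j\phi)+3t_jb^2.\tag{27}$$

**Closing the recursion.** By Lemma 1, the weights $u_k=\eta_j/t_j^p$ for $k\in\mathcal I_j$ satisfy the hypotheses of Lemma 4. Together with (27), this gives

$$\begin{aligned}\mathcal E_p&\le4\sum_j\frac{\eta_j\sigma^2}nt_j^{1-p}+64L\sum_j\frac{\eta_j^2}{t_j^p}\big(t_jV\sigma^2+\kappa^2Q_j\big)\\&\le192\mathcal A_p+384L^2\kappa^2\sum_j\frac{\eta_j^2}{t_j^p}\big(E_{j-1}+E_j+t_j\phi\big).\end{aligned}$$

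We have $384L^2\kappa^2\bar\eta^2\le384(6/700)^2<1/30$ and $\sum_jE_{j-1}/t_j^p\le B^2/\Gamma^p+4\mathcal E_p$. Using the last sum in (15),

$$\mathcal E_p\le192\mathcal A_p+\frac1{30}\Big(\frac{B^2}{\Gamma^p}+5\mathcal E_p+5\phi\,\Gamma^{1-p}\Big).\tag{28}$$

Take $p=1$ and insert the bound on $\phi$ from (26). The coefficient of $\mathcal E_1$ on the right becomes $1/2$. So (25) gives $\mathcal E_1\lesssim B^2/\Gamma$, and then $\phi\lesssim B^2/\Gamma$. Taking $p=2$ in (28) now gives

$$\mathcal E_2\lesssim\frac{\sigma^2\ell^2}{nT}+\frac{B^2}{\Gamma^2}.$$

**Returning to the last iterate.** Smoothness and $\|\nabla f(v)\|^2\le2L(f(v)-f^\star)$ imply

$$f(x)-f^\star\le2(f(v)-f^\star)+L\|x-v\|^2.$$

Since $L\le1/t_J$, inequalities (18) and (26) give

$$\mathbb Ef(\bar x^{(T)})-f^\star\le2\phi+\mathcal E_1\lesssim\frac{B^2}\Gamma,$$

$$\mathbb E\|\nabla f(\bar x^{(T)})\|^2\le2\mathbb E\|\nabla f(v_J)\|^2+2L^2E_J\le\frac{2B^2}{\Gamma^2}+10\mathcal E_2.$$

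Substituting (6) proves (7) and (8). ∎

## Appendix C. Convergence analysis for the non-convex scenario

### C.1 Proof outline for Theorem 2

We first show that the shadow of a random plateau stage has a small gradient. The decay then transfers this bound to the actual iterate. Put

$$t=m\gamma,\qquad\Gamma=t/6,\qquad\varepsilon=\frac{\gamma\sigma^2}n+\gamma^2L\hat G^2.$$

From $T\ge20C$ and $\gamma\le1/(120LC)$ we obtain

$$m\ge8C,\qquad\rho t\le\frac14,\qquad Nt\ge\frac{\gamma T}5,\qquad\frac1t\le8\rho+\frac3{\gamma T}.\tag{29}$$

Moreover $\Gamma\le T'/(720LC)$, so Lemma 1 applies to $\mathcal S(T',\Gamma)$. Its step-sizes are at most $\bar\eta=t/T'\le\gamma$, and its stages have length at least $8C$. It has $\ell\le\hat\ell$ stages, because $L\Gamma\le\min\{L/\rho,T\}/24$.

Assumption 5 and smoothness give $q_k\le2\hat b^2+2L^2\Xi_k$. Since $32\gamma^2\kappa^2L^2\le1/2$, Lemma 4 yields

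$$\sum_ku_k\Xi_k\lesssim\hat G^2\sum_ku_k\gamma_k^2\tag{30}$$

for all weights allowed in that lemma.

### C.2 Proof of the bound (10)

**The plateau.** Consider $N$ consecutive stages $\mathcal P_1,\dots,\mathcal P_N$ of length $m$ and step-size $\gamma$. Let $w_i$ be the shadow of $\mathcal P_i$. Set $w_0=x^{(0)}$ and $E(\mathcal P_0)=0$. Inequality (30) with $u_k=1$ gives

$$\frac1N\sum_{i=1}^NE(\mathcal P_i)\lesssim t\varepsilon.\tag{31}$$

By (17) and (18),

$$\frac t5\,\mathbb E\|\nabla f(w_i)\|^2\le\mathbb Ef(w_{i-1})-\mathbb Ef(w_i)+\frac{E(\mathcal P_{i-1})}t.$$

Summing over $i$ gives

$$\frac1N\sum_{i=1}^N\mathbb E\|\nabla f(w_i)\|^2\lesssim\frac\Delta{Nt}+\frac\varepsilon t.\tag{32}$$

**The decay.** Condition on $\nu=i$, so that the schedule is deterministic. Define $v_j$, $E_j$ and $\mathcal E_2$ for the decay stages as in Appendix B.5, now with $v_{-1}=w_i$ and $E_{-1}=E(\mathcal P_i)$. The factors in (16) multiply to at most $e^{12\rho\Gamma}\le e^{1/2}$. Chaining (16) and using $L\le1/t_J$ gives

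$$\mathbb E\big[\|\nabla f(\bar x^{\rm out})\|^2\mid\nu=i\big]\lesssim\mathbb E\|\nabla f(w_i)\|^2+\frac{E(\mathcal P_i)}{t^2}+\mathcal E_2.\tag{33}$$

Apply (30) with $u_k=\eta_j/t_j^2$ on decay stage $j$, and $u_k=4^{-s}\gamma/\Gamma^2$ on $\mathcal P_{i-s}$ for $0\le s<i$. These weights are allowed because $\eta_0\le\gamma$. By (15),

$$\mathcal E_2\lesssim\frac{\sigma^2\ell^2}{nT}+L\hat G^2\Big(\frac{\bar\eta^2}\Gamma+\frac{m\gamma^3}{\Gamma^2}\Big)\lesssim\frac{\sigma^2\hat\ell^2}{nT}+\frac\varepsilon t.$$

Average (33) over $i$, and use (29), (31) and (32):

$$\mathbb E\|\nabla f(\bar x^{\rm out})\|^2\lesssim\frac\Delta{\gamma T}+\frac{\rho\gamma\sigma^2}n+\rho\gamma^2L\hat G^2+\frac{\gamma L\hat G^2}T+\frac{\sigma^2\hat\ell^2}{nT}.$$

By (9), each of the three middle terms is at most $\Delta/(\gamma T)$. Substituting $\gamma$ proves (10). ∎

### C.3 Proof of the second assertion

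Now $\gamma\le1/(120(L+\rho C))$ and $T\ge100C\hat\ell$. The relations (29), $\bar\eta\le\gamma$ and $\ell\le\hat\ell$ still hold, and $\Gamma\le T'/(720L)$. By Lemma 1, each decay stage has length at least $T'/(6\ell)\ge8C$. It therefore suffices to prove (30) with $\hat G^2=\beta^2C(\sigma^2+C\hat b^2)$.

By (14) applied to $f_i+\frac\rho2\|\cdot\|^2$, the map $x\mapsto x-\gamma_k\nabla f_i(x)$ is $(1+\gamma\rho)$-Lipschitz. Comparing its values at $x_i^{(k)}$ and $\bar x^{(k)}$ gives

$$\big\|(I-\Pi)\big(\mathbf x^{(k)}-\gamma_k\nabla\mathbf f(\mathbf x^{(k)})\big)\big\|_n\le(1+\gamma\rho)\|(I-\Pi)\mathbf x^{(k)}\|_n+\gamma_k\hat b.$$

Let $\lambda=(1+\frac1{9C})(1+\gamma\rho)^2$. At a gossip step, Young's inequality yields

$$\Xi_{k+1}\le\beta^2\big(\lambda\Xi_k+\gamma_k^2(\sigma^2+10C\hat b^2)\big).$$

At a global average, $\Xi_{k+1}=0$. Hence

$$\Xi_k\le(\sigma^2+10C\hat b^2)\sum_{h=1}^kc_h\gamma_{k-h}^2,\qquad c_h=\beta^{2h}\lambda^{h-1}1_{h<H}.$$

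Since $m_0\le9C$, we have $\lambda^{m_0}\le e^{1.15}<4$. As in Appendix B.4, either $m_0\ge H$ or $\beta^{2m_0}\le1/64$. Thus $c_{h+m_0}\le c_h/8$ and $\sum_{h\le m_0}c_h\le4\beta^2C$. Now (24) proves (30), and Appendix C.2 applies unchanged. ∎

## Appendix D. Proof of Theorem 3

Let $S=\sum_{k<T}\gamma_k$ and $R_k=1/L+\sum_{j=k}^{T-1}\gamma_j$. We build two problems and take the one with the larger error.

### D.1 A common coordinate

Both problems have a scalar coordinate $z$, which enters every $f_i$ only through $z^2/(4R_0)$. It starts at $B$, all other coordinates start at zero, and the origin minimizes $f$. There is no noise in $z$. So all nodes hold the strictly decreasing values

$$z_k=B\prod_{j<k}\Big(1-\frac{\gamma_j}{2R_0}\Big)\ge\frac B2.$$

Consequently

$$\|\nabla f(\bar x^{(T)})\|^2\ge\frac{B^2}{16R_0^2}.\tag{34}$$

This coordinate also lets a fixed sampling distribution produce a different noise direction at each iteration. Choose smooth functions $\chi_k$ with disjoint supports, each equal to one near $z_k$. Given unit vectors $e_{i,k}$ orthogonal to the $z$-axis, let

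$$F_i(x;\xi)=f_i(x)+\sigma\xi\sum_{k<T}\chi_k(z)\langle e_{i,k},x\rangle,$$

where $\xi$ is a uniform random sign. Along the run, $s_i^{(k)}=\sigma\xi_{i,k}e_{i,k}$ with independent signs. Assumption 2 therefore holds.

### D.2 The sampling term

Add coordinates $y_0,\dots,y_{T-1}$. Take $e_{i,k}$ to be the unit vector of $y_k$, and let

$$f_i=\frac{z^2}{4R_0}+\sum_{k<T}\frac{\mu_k}2y_k^2,\qquad\mu_k=\frac1{2R_{k+1}}\le\frac L2.$$

The $f_i$ are identical quadratics, so the network average follows SGD with the averaged noise. Since $\prod_{j>k}(1-\gamma_j\mu_k)\ge1/2$,

$$\mathbb E\|\nabla f(\bar x^{(T)})\|^2\ge\frac{\sigma^2}{16n}\sum_{k<T}\Big(\frac{\gamma_k}{R_{k+1}}\Big)^2\ge\frac{\sigma^2\ln^2(LR_0)}{16nT}.\tag{35}$$

The last step uses Cauchy–Schwarz, $\gamma_k/R_{k+1}\ge\ln(R_k/R_{k+1})$ and $R_T=1/L$.

This problem also proves Remark 4. Let $\gamma_k=\gamma\le1/L$. If $\gamma LT<1$, then (34) is at least $L^2B^2/64$. Otherwise, each of the last $\lceil1/(\gamma L)\rceil$ summands in (35) is at least $(\gamma L/2)^2$. The error is then at least of order

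$$\frac{B^2}{(\gamma T)^2}+\frac{\gamma L\sigma^2}n\gtrsim\Big(\frac{LB\sigma^2}{nT}\Big)^{2/3}.$$

### D.3 The network term

Assume $LS\ge4$.

**Construction.** Let $P$ be the orthogonal projector onto the $\beta$-eigenspace of $W$ in $\mathbf 1^\perp$. By transitivity its rows have equal positive norms. Normalizing them gives unit vectors $p_i\in\mathbb R^n$ with

$$\sum_ip_i=0,\qquad\sum_jw_{ij}p_j=\beta p_i.$$

Use the coordinates $z$, $u\in\mathbb R$ and $y\in\mathbb R^n\times\mathbb R^{nT}$. Place the $p_i$ in the first factor of $y$, and let the $e_{i,k}$ be the standard basis of the second. Put

$$\theta^2=\frac1{LS},\qquad\mu=\frac{L\theta^2}4=\frac1{4S},\qquad K=\{(u,y):\|y\|\le\theta u\},$$

and define

$$f_i=\frac{z^2}{4R_0}+\frac\mu2u^2+\psi(u,y)-b\langle p_i,y\rangle,\qquad\psi=\frac{L(1+\theta^2)}8\operatorname{dist}^2(\cdot,K).$$

Half the squared distance to a closed convex set is convex and $1$-smooth. So each $f_i$ is convex and $L$-smooth. The origin minimizes $f$, and $\|\nabla f_i(0)\|=b$. For $u\ge0$, projection onto the cone $K$ gives

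$$\nabla\psi(u,y)=\frac L4\,(\|y\|-\theta u)_+\Big(-\theta,\ \frac y{\|y\|}\Big),\tag{36}$$

which is read as zero when $y=0$.

**Dynamics.** We claim that at each time $k$ all nodes share a deterministic value $u_k\ge0$ and a deterministic norm $r_k=\|y_i^{(k)}\|$. This holds for $k=0$. Suppose it holds at all times $j<k$. By (36), $\nabla_y\psi=\lambda_jy_i^{(j)}$ at those times, with a deterministic $\lambda_j\in[0,L/4]$ common to all nodes. Unrolling the recursion gives

$$y_i^{(k)}=\sum_{h=1}^k\alpha_{k,h}\sum_{i'}(M_{k,h})_{ii'}\big(bp_{i'}-\sigma\xi_{i',k-h}e_{i',k-h}\big),\qquad\alpha_{k,h}=\gamma_{k-h}\prod_{j=k-h+1}^{k-1}(1-\gamma_j\lambda_j).$$

Here $M_{k,h}=W^h$ for $h\le k\bmod H$, and $M_{k,h}=\Pi$ otherwise. By transitivity, every row of $W^h$ has squared norm $1/n+\omega_h$. The noise directions are orthonormal, so

$$r_k^2=b^2\Big(\sum_{h=1}^{k\bmod H}\alpha_{k,h}\beta^h\Big)^2+\sigma^2\sum_{h=1}^{k\bmod H}\alpha_{k,h}^2\omega_h+\frac{\sigma^2}n\sum_{h=1}^k\alpha_{k,h}^2.\tag{37}$$

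This depends on neither the node nor the signs. The update of $u$ is also common to all nodes and preserves non-negativity:

$$u_{k+1}=(1-\gamma_k\mu)u_k+\frac{\gamma_kL\theta}4(r_k-\theta u_k)_+\ge(1-2\gamma_k\mu)u_k+\frac{\gamma_kL\theta}4r_k.$$

The claim follows. Since $2\mu S=1/2$, we also obtain

$$u_T\ge\frac{L\theta}8\sum_{k<T}\gamma_kr_k.\tag{38}$$

**Size of the local iterates.** Let $s=\lceil C/4\rceil$. Then $s\le C$, and $2s\le H$ because $C\le H$ and $H\ge2$. Call $k$ *good* if $k\bmod H\ge s$. For good $k$ and $h\le s$, monotonicity of the step-sizes and Bernoulli's inequality give

$$\alpha_{k,h}\ge\gamma_k\Big(1-\frac{(s-1)\gamma_0L}4\Big)\ge\frac{15}{16}\gamma_k,\qquad\beta^h\ge\beta\big(1-(s-1)(1-\beta)\big)\ge\frac34\beta.$$

The last step uses $C(1-\beta)\le1$. Also $s\beta\ge\kappa/4$.

The sequence $c_h=\omega_h1_{h<H}$ is non-increasing, and $c_{h+m_0}\le c_h/8$ by Appendix B.4. Since $m_0\le32s$,

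$$V\le\frac87\sum_{h\le m_0}c_h\le37\sum_{h\le s}\omega_h.$$

So (37) gives $r_k\gtrsim\gamma_kG$ for every good $k$.

Split $\{0,\dots,T-1\}$ into consecutive blocks of length $2s$. Each full block contains at least $s$ good indices. Their step-sizes are at least as large as any step-size in the next block. Since $2s\gamma_0\le2/L\le S/2$,

$$\sum_{k\text{ good}}\gamma_k^2\ge\frac12\sum_{k=2s}^{T-1}\gamma_k^2\ge\frac{(S-2s\gamma_0)^2}{2T}\ge\frac{S^2}{8T}.$$

Thus (38) yields $u_T\gtrsim L\theta GS^2/T$.

**The final gradient.** By (36), at any point with $u\ge0$,

$$\mu u=\partial_uf+\theta\|\nabla_yf\|\le\sqrt2\,\|\nabla f\|.$$

Therefore

$$\|\nabla f(\bar x^{(T)})\|^2\ge\frac{\mu^2u_T^2}2\gtrsim\frac{LG^2S}{T^2}.\tag{39}$$

### D.4 Combining the bounds

By (6), we have $B^2/\Gamma^2\ge\sigma^2/(nT)$, and the claimed bound is of order $B^2/\Gamma^2+\sigma^2\ell^2/(nT)$. Since $L\Gamma\ge1$, we also have $\ell^2\lesssim L\Gamma$.

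Suppose first that $LS<4$. Then (34) gives an error of order at least

$$L^2B^2=(L\Gamma)^2\frac{B^2}{\Gamma^2}\gtrsim\frac{\ell^2B^2}{\Gamma^2},$$

which suffices.

Now let $LS\ge4$. By (34), (35) and (39), one of the two problems has error at least of order

$$\frac{B^2}{S^2}+\frac{LG^2S}{T^2}+\frac{\sigma^2\ln^2(LS)}{nT}.$$

This sum dominates each of the three claimed terms.

- Since $S\le T/(LC)$, the first summand is at least $L^2B^2C^2/T^2$.
- The geometric mean of the first two summands, with weights $1/3$ and $2/3$, equals $(LBG^2)^{2/3}/T^{4/3}$.
- If $LS\ge\sqrt{L\Gamma}$, then $\ln(LS)\ge\max\{\ln4,\frac12\ln(L\Gamma)\}\gtrsim\ell$, so the third summand gives the sampling term. Otherwise $B^2/S^2\ge L\Gamma\cdot B^2/\Gamma^2\gtrsim\sigma^2\ell^2/(nT)$. ∎
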